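# Robust Dynamic Influence Maximization with Large Budgets: No Extra Seeds and Optimal Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider influence maximization in an evolving network of size $N$ whose edge probabilities depend on an unknown $d$-dimensional hyperparameter. For the linear, logistic and probit models and any budget $k\ge N^{d/(d+2)}\operatorname{polylog}N$, we maintain at most $k$ seeds whose worst-case spread is within $1-1/e-\epsilon$ of optimal. The update time is polylogarithmic (amortized) under insertions, and $\tilde O(N/k)$ (worst case) under insertions and deletions. The latter bound is optimal under $\forall\exists$-SETH, and the exponent $d/(d+2)$ is optimal up to the constant $2$ for large $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrary budgets we obtain ratio $1-\epsilon$ with logarithmically more seeds, improving the ratio, seed count and update time of Saha, Cautis, Xiao and Lakshmanan.

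## 1 Introduction

Influence maximization (IM) asks for $k$ nodes from which a random diffusion reaches as many nodes as possible. In applications, the diffusion probabilities are uncertain and the network changes. Saha et al. (2024) addressed both issues with the algorithm RIME, which lets the probabilities depend on a hyperparameter $\theta$ and optimizes against the worst $\theta$.

Their main theorem leaves three gaps.

- Its ratio contains a loss $\gamma$ that depends on the execution and has no a priori bound.
- It exceeds the budget by a factor $\epsilon^{-2}\log l_0$, where $l_0\approx(mn)^d$ is the number of sampled hyperparameters for $n$ nodes and $m$ edges.
- Its update time is quadratic in $l_0$ and proportional to two restart counts $c_p,c_r$, which are bounded only for insertions.

We ask whether robustness and dynamicity need cost this much. Write $N=n+m$. We use $l=\tilde O((N/k)^{d/2})$ hyperparameters for the linear, logistic and probit models, and $l=\tilde O((Nn/k^2)^d)$ for any 1-Lipschitz model.

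| | Ratio | Seeds | Incremental | Fully dynamic |
|---|---|---|---|---|
| RIME | $1-\frac1e-\gamma-\epsilon$, and an additive loss | $O(k\epsilon^{-2}\log l_0)$ | $\tilde O(n^2l_0^2/k)$ | $\tilde O(c_pc_rn^2l_0^2/k)$ |
| Theorem 1(a), any $k$ | $1-\epsilon$ | $O(k\epsilon^{-1}\log 2l)$ | $\tilde O(1+nl/k^2)$ | $\tilde O((1+nl/k^2)N/k)$ |
| Theorem 1(b), $k\ge\tilde\Theta(l)$ | $1-\frac1e-\epsilon$ | $k$ | $\tilde O(1)$ | $\tilde O(N/k)$ |

**Organization & Contributions.** After reviewing earlier work (§2) and stating the problem (§3), we give the algorithm (§4.1) and prove Theorem 1 (§4.2). Four ideas drive it.

1. A few random seeds let every reverse search stop after $\tilde O(N/k)$ steps. Such short searches cannot distinguish hyperparameters much closer than $\sqrt{k/N}$.
2. A Poisson number of reverse searches turns the soft minimum over hyperparameters into a single coverage function.
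3. If the searches for one hyperparameter become expensive, one additional seed satisfies that hyperparameter for good.
4. One additional seed also repairs one network update, so a solution survives $\Theta(\epsilon k)$ updates.

In §5 we prove two lower bounds, on the update time and on the budget.

## 2 Related Work

**Influence Maximization.** Kempe, Kleinberg and Tardos (2003) established submodularity and the ratio $1-1/e$. Borgs et al. (2014) introduced reverse reachable (RR) sets. Seddighin (2026) and Zhang (2026) removed the factor $k$ from the running time, for static networks with known probabilities. We borrow capped searches from both, resampling in phases from Seddighin, and degree-weighted random seeds from Zhang, who builds on the sentinels of Guo et al. (2020).

**Robust IM.** Bicriteria guarantees for finitely many scenarios are due to Krause et al. (2008), He and Kempe (2016), Chen et al. (2017) and Anari et al. (2019). The last of these also uses a soft minimum. Kalimeris, Kaplun and Singer (2019) introduced the hyperparametric robust problem and its discretization.

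With sufficiently fewer objectives than seeds, a ratio near $1-1/e$ is possible without extra seeds (Chekuri, Vondrák and Zenklusen 2010; Udwani 2018; Tsang et al. 2019; Spaeh and Miyauchi 2025). Our separate treatment of heavy nodes comes from this line of work. Those algorithms are static and take a finite list of objectives. We show that the hyperparametric problem falls in this regime when $k$ is large, and we solve it in less time than it takes to write down the $l$ probability vectors.

**Dynamic IM.** For known probabilities, Peng (2021) obtained $\tilde O(k)$ amortized time under insertions, and an $n^{1-o(1)}$ lower bound under SETH with deletions. We use his parallel guesses and online threshold greedy. His lower bound is a worst case over budgets, whereas our bounds track the dependence on $k$.

## 3 Preliminaries

### 3.1 Diffusion Models and Influence Functions

We use the independent cascade model. Each directed edge $e$ is *live* independently with probability $p_e$. The spread $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges, including $S$ itself.

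### 3.2 Robust Influence Maximization

Each edge has features $x_e\in[-1,1]^d$, and $p_e=H(\theta,x_e)$ for an unknown $\theta$ in a fixed cube $\Theta$ of radius $B$. The model is *1-Lipschitz* if $|H(\theta,x)-H(\theta',x)|\le\|\theta-\theta'\|_1$. The linear, logistic and probit models apply the identity, the sigmoid and the Gaussian distribution function to $\theta^\top x$. In the linear model, the features must give values in $[0,1]$ throughout $\Theta$.

We treat $d$ and $\Theta$ as constants. Evaluating $H$ and real arithmetic take unit time. The notation $\tilde O$ hides powers of $1/\epsilon$ and $\log(N/\delta)$, where $\delta$ is the failure probability.

### 3.3 Dynamic Diffusion Networks

An update inserts or deletes an edge or an isolated node. The *incremental* setting has only insertions. Let $G_t=(V_t,E_t)$ be the network at time $t$, and $\sigma_{\theta,t}$ its spread function. We assume upper bounds $n\ge k$ and $m$ on the numbers of nodes and edges. Unknown bounds can be handled by restarting when the size doubles. A seed set is stored as a few lists and can be printed in time nearly linear in its size bound.

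### 3.4 Problem Statement

Let
$$\mathrm{OPT}_t(\kappa)=\max_{|S|\le\kappa}\ \min_{\theta\in\Theta}\sigma_{\theta,t}(S).$$

**Problem 1.** Maintain $S_t\subseteq V_t$ so that $\min_\theta\sigma_{\theta,t}(S_t)$ approximates $\mathrm{OPT}_t(k)$.

Note that $\mathrm{OPT}_t(\kappa)\ge\min\{\kappa,|V_t|\}$. Whenever $|V_t|\le k$, our final output is $V_t$.

## 4 Solution

### 4.1 Algorithm

We first describe an incremental algorithm that competes with a budget $\kappa\in[k,2k]$. The initial network is fed to it as a sequence of insertions, so $t\le N$. Assume $\epsilon\le1/200$. For a large constant $C_0$, put
$$L=\Big\lceil \frac{C_0}{\epsilon}\ln\frac N{\epsilon\delta}\Big\rceil,\qquad M=\min\Big\{N,\Big\lceil\frac{2LN}{\epsilon k}\Big\rceil\Big\},\qquad W=L(L+1)(M+1).$$
The *scenarios* $\theta_1,\dots,\theta_l\in\Theta$ are given by Lemma 1. We abbreviate $\sigma_{\theta_i,t}$ to $\sigma_{i,t}$.

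**Items and marks.** Nodes and edges are *items*, numbered in order of arrival. A node owns itself and its incoming edges. The *volume* of a node set is the number of items it owns.

We mark $\lceil\epsilon k\rceil$ independent uniform numbers in $[N]$. Let $R_t$ be the set of owners of the marked items present at time $t$. The marks are used only in the output, so they are independent of everything else the algorithm does. For any $M+1$ fixed items,
$$\Pr[\text{none is marked}]\le(1-M/N)^{\lceil\epsilon k\rceil}\le e^{-2L}.\tag{1}$$

**Samples.** Number the nodes $1,\dots,n$ in order of arrival. A *sample* for scenario $i$ consists of a uniform root in $[n]$ and a live/dead coin under $\theta_i$ for every present or future edge. Its RR set at time $t$ consists of the nodes that reach the root along live edges of $G_t$. The set is empty until the root arrives.

The sample is *large* if its RR set has volume greater than $M$. A set $S$ *catches* the sample if the sample is large or its RR set meets $S$. Define
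$$f_{i,t}(S)=n\Pr[S\text{ catches a sample for scenario }i\text{ at time }t].$$
This function is submodular in $S$, nondecreasing in $S$ and $t$, and at least $\sigma_{i,t}(S)$.

We explore a sample by reverse search, one item at a time, and stop for good after $M+1$ items. Each node lists the samples that have reached it. An inserted edge resumes only the searches listed at its head, and an inserted node starts the searches rooted at it.

**Threads.** We run one thread for each guess $c=(k/2)(1+\epsilon)^j\le n$, $j\ge0$. It sets $\beta=\ln(2l)/(\epsilon c)$. It maintains seed sets $S$ and $P$, initially empty, and a set $I$ of *active* scenarios, initially $[l]$. Its progress is measured by
$$\Phi=\sum_{i\in I}e^{-\beta f_{i,t}(S)},\qquad \psi=-\beta^{-1}\ln\Phi .$$
The soft minimum $\psi$ starts at $-\epsilon c$ or above and never decreases. Every active scenario has $f_{i,t}(S)\ge\psi$.

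A *batch* for scenario $i$ consists of $\mathrm{Poisson}(\beta n)$ independent samples. Its *work* is the number of items its samples have explored, counted with multiplicity.

**Overflow rule (used only if $l\le k$).** When the work of a batch exceeds $W$, take an item explored by the largest number of its samples and add the owner to $P$. Then *retire* the scenario: remove it from $I$ and stop exploring its batches.

A thread runs in rounds, in one of two modes. The *budgeted* mode requires $k\ge2l\ln^2(2l)/\epsilon^6$.

| Mode | $\eta$ | $\alpha$ | $h$ | $\rho$ |
|---|---|---|---|---|
| bicriteria | $1/20$ | $1-2\epsilon$ | $\kappa$ | $1/2$ |
| budgeted | $\epsilon$ | $1-1/e-30\epsilon$ | $(1+2\epsilon)s\kappa$ | $(1-5\epsilon)s\beta u$ |

Here $s=\epsilon/(\beta c)$ and $u=(1-2\epsilon)c-\hat\psi$, with $\hat\psi$ computed in Step 1.

**Algorithm 1: one round, starting at time $t_0$ with $S=S_0$.**

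1. **Weigh.** For each $i\in I$, draw $J=\lceil4L^2/\eta^2\rceil$ batches. Let $F_i$ be the average number of samples per batch that $S_0$ catches. Retire $i$ if $F_i\ge\beta c+1$. Put $\hat\psi=-\beta^{-1}\ln\sum_{i\in I}e^{-F_i}$. If $\hat\psi\ge\alpha c$, including when $I=\emptyset$, the thread is *finished*.
2. **Sample.** Draw $K=\lceil32kL/\epsilon^6\rceil$ independent batches. Each is for a scenario $i\in I$ chosen with probability $\hat w_i\propto e^{-F_i}$. Discard the samples that $S_0$ catches at time $t_0$, and keep the rest. Set $A=\emptyset$.
3. **Cover.** Call a batch *covered* if its scenario is retired or $S_0\cup A$ currently catches one of its kept samples. While fewer than $\eta\rho K$ batches are covered, do the following.
   - If some node lies in kept RR sets of at least $\tau=(1-4\eta)\rho K/h$ uncovered batches, add it to $A$.
   - Otherwise, wait for the next insertion and update the kept samples.
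4. Set $S=S_0\cup A$ and begin the next round.

The output is $\hat S_t=S\cup P\cup R_t$, taken from the finished thread with the largest guess. To make the time bound deterministic, a thread aborts if it exceeds $L/\epsilon^2$ rounds or draws a batch with more than $10\beta n+L$ samples.

**Deletions.** Let $r=\lfloor\epsilon k/2\rfloor$ and $\kappa=k+2r$. If $r=0$, rerun the algorithm after every update.

Otherwise, divide the updates into epochs of length $r$. During epoch $j$, run the incremental algorithm with fresh randomness on the network as it stood when that epoch began. Spread this computation evenly over the epoch, using a lagging copy of the network.

During epoch $j+1$, output $(\hat S\cup D)\cap V_t$, where $\hat S$ is the result of that run. The set $D$ contains the nodes updated, and the heads of the edges updated, since epoch $j$ began. A preprocessing run serves the first epoch.

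### 4.2 Analysis

We first discretize $\Theta$, then analyze a round, a thread and the deletions. These steps lead to Theorem 1.

Call $\theta_1,\dots,\theta_l$ a *net* if every $\theta\in\Theta$ has an index $i$ such that
$$\Pr_\theta[\mathcal E]\ge(1-\epsilon)\Pr_{\theta_i}[\mathcal E]-\epsilon k/n\tag{2}$$
for every network and every event $\mathcal E$ decided by adaptively testing at most $M$ edges.

**Lemma 1.** *The linear, logistic and probit models have explicit nets of size $\tilde O((N/k)^{d/2})$. Every 1-Lipschitz model has one of size $\tilde O((Nn/k^2)^d)$.*

*Proof.* Coupling the tests one at a time gives
$$|\Pr_\theta[\mathcal E]-\Pr_{\theta'}[\mathcal E]|\le M\|\theta-\theta'\|_1.\tag{3}$$
So a grid of $\ell_1$ radius $\epsilon k/(nM)$ proves the second claim.

Let $\zeta=\epsilon/\sqrt{8ML}$, so that $1/\zeta=\tilde O(\sqrt{N/k})$. Call $\theta,\theta'$ *close* if, for every edge, both $p_e$ and $1-p_e$ agree under the two values up to a factor $e^{\zeta}$.

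For close points, consider the log-likelihood ratio of $\theta'$ to $\theta$ for the test outcomes, drawn under $\theta'$. It is a sum of at most $M$ increments in $[-\zeta,\zeta]$. The conditional mean of each increment is a Kullback–Leibler divergence, which is at most its symmetrized version and hence at most $\zeta(e^\zeta-1)\le2\zeta^2$. By the Azuma–Hoeffding inequality, the sum exceeds $2M\zeta^2+\epsilon/2\le\epsilon$ with probability at most $\exp(-\epsilon^2/(8M\zeta^2))=e^{-L}$. Therefore
$$\Pr_\theta[\mathcal E]\ge e^{-\epsilon}\big(\Pr_{\theta'}[\mathcal E]-e^{-L}\big)\ge(1-\epsilon)\Pr_{\theta'}[\mathcal E]-\epsilon k/(2n).$$

In the logistic and probit models, $\ln H$ and $\ln(1-H)$ are $O(1)$-Lipschitz on $\Theta$. A grid with $O(1/\zeta)$ points per axis thus contains a point close to every $\theta$.

In the linear model, rescale $\Theta$ to $[0,1]^d$, with coordinates $y_j$. Both $H$ and $1-H$ are affine and nonnegative on the cube, so they are nonnegative combinations of $1$, the $y_j$ and the $1-y_j$. Two points are therefore close if each $\ln(y_j/(1-y_j))$ differs by at most $\zeta$.

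First move $\theta$ into $[\omega,1-\omega]^d$, where $\omega=\min\{1/2,\epsilon k/(4BdnM)\}$. By (3), this costs at most $\epsilon k/(2n)$. Then use spacing $\zeta$ in the coordinates $\ln(y_j/(1-y_j))$, which takes $O(L/\zeta)$ points per axis. ∎

For large $C_0$, these sizes give $\beta c=\ln(2l)/\epsilon\le L/10$. We will use the bound $\Pr[\mathrm{Poisson}(\mu)\ge y]\le(e\mu/y)^y\le e^{-y}$ for $y\ge10\mu$.

Fix a round. Let $I_0$ and $\Phi_0$ be the values of $I$ and $\Phi$ after Step 1, and put $w_i=e^{-\beta f_{i,t_0}(S_0)}/\Phi_0$. For $t\ge t_0$, $A\subseteq[n]$ and $Q\subseteq I_0$, define
$$z_i=\begin{cases}1&i\in Q,\\ 1-e^{-\beta(f_{i,t}(S_0\cup A)-f_{i,t_0}(S_0))}&i\notin Q,\end{cases}$$
$$\Delta(t,A,Q)=\sum_{i\in I_0}w_iz_i,\qquad g(t,A,Q)=\sum_{i\in I_0}\hat w_iz_i .$$

Then $\Delta$ is exactly the relative decrease in $\Phi$ if time advances to $t$, $A$ is added and $Q$ is retired. The number of kept samples that $S_0\cup A$ catches at time $t$ is Poisson with mean $\beta(f_{i,t}(S_0\cup A)-f_{i,t_0}(S_0))$. Hence $g$ is exactly the probability that a batch is covered in that situation. Let $\hat g$ be the corresponding fraction of the $K$ batches.

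**Lemma 2.** *Fix the insertion sequence. With probability at least $1-\delta$, no batch exceeds its size limit and the following hold throughout.*

1. *A scenario retired by the test in Step 1 has $f_{i,t_0}(S_0)\ge c$. Every $i\in I_0$ has $|F_i-\beta f_{i,t_0}(S_0)|\le\eta$.*
2. *$|\hat g-g|\le\eta^2\rho$ for all $t$, all $|A|\le\kappa$ and all $Q$, where only $Q=\emptyset$ is considered if $l>k$.*
3. *A scenario retired by overflow at time $t$ has $\sigma_{i,t}(R_t\cup P)\ge c$.*
4. *For all $i$ and $t$, given the marks, a fresh sample has probability at most $e^{-L}$ of being large with no mark among the first $M+1$ items of a fixed breadth-first search in $G_t$.*

*Proof.* We list $(NL/\epsilon)^{O(1)}$ bad events, each of probability $O(e^{-L})$. A union bound then suffices for large $C_0$. The size limits follow from the Poisson tail bound.

*Part 1.* Put $\mu=\beta f_{i,t_0}(S_0)$, so that $JF_i$ is Poisson with mean $J\mu$. If $\mu\le L$, then $|F_i-\mu|>\eta$ has probability at most $2\exp(-J\eta^2/(2L+2))\le2e^{-L}$. If $\mu>L$, stochastic domination gives $F_i\ge L-\eta\ge\beta c+1$ with the same failure bound.

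Part 1 implies
$$|\hat\psi-\psi|\le\eta/\beta\le\epsilon c,\qquad e^{-2\eta}\Delta\le g\le e^{2\eta}\Delta.\tag{4}$$
In budgeted mode, a round reaching Step 2 has $-2\epsilon c\le\hat\psi<\alpha c$, and so $c/3\le u\le c$. Thus $\eta^2\rho\ge\epsilon^3/4$ in both modes.

*Part 2.* Conditional on the past, the batches are independent. There are at most $(N+1)(n+1)^\kappa2^\kappa\le e^{3kL}$ triples $(t,A,Q)$. By Hoeffding's inequality, each fails with probability at most $2e^{-K\epsilon^6/8}\le2e^{-4kL}$.

*Part 3.* Fix a batch, its scenario $i$ and a time $t$. Consider its complete RR sets, including those of discarded samples. Let $X$ be the union of those that miss $R_t$. We exclude three events.

- A node $v$ with $\sigma_{i,t}(\{v\})<c$ lies in more than $L$ RR sets.
- $\sigma_{i,t}(R_t)<c$, and more than $L$ RR sets meet $R_t$.
- $\sigma_{i,t}(R_t)<c$, and $\mathrm{vol}(X)>M$.

The first two are Poisson tails with mean at most $\beta c\le L/10$. For the third, condition on the marks. The samples that meet $R_t$ and those that miss it form independent Poisson processes. Hence
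$$e^{-\beta\sigma_{i,t}(R_t)}\Pr[\mathrm{vol}(X)>M\mid\text{marks}]=\Pr[\text{no RR set meets }R_t,\ \mathrm{vol}(X)>M\mid\text{marks}].$$
The event on the right says that the union of all the RR sets has volume greater than $M$ and misses $R_t$. Averaged over the marks, its probability is at most $e^{-2L}$ by (1). So the third event has probability at most $e^{\beta c-2L}\le e^{-L}$.

Now suppose that the batch overflows and $\sigma_{i,t}(R_t)<c$. It has explored at most $M+L(M+1)$ distinct items, while its work exceeds $W$. So the chosen item was explored by more than $L$ samples. Its owner $v$ lies in all their RR sets, which forces $\sigma_{i,t}(\{v\})\ge c$.

*Part 4.* By (1), the probability in question has expectation at most $e^{-2L}$ over the marks. Apply Markov's inequality. ∎

From now on we assume the event of Lemma 2.

**Lemma 3.** *A round adds fewer than $1+\eta h/(1-4\eta)$ nodes to $S$, and at most $\kappa$. If it ends, $\psi$ has increased by at least $(1-3\eta)\eta\rho/\beta$. It ends by time $t$ if some $O$ has $|O|\le h$ and $\Delta(t,O,\emptyset)\ge\rho$.*

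*Proof.* Each added node covers at least $\tau$ new batches. Thus $(|A|-1)\tau<\eta\rho K$, which gives the first claim because $h\le\kappa$.

When the round ends, $\hat g\ge\eta\rho$. Lemma 2(2) and (4) give $\Delta\ge e^{-2\eta}(1-\eta)\eta\rho\ge(1-3\eta)\eta\rho$. The increase in $\psi$ is $-\beta^{-1}\ln(1-\Delta)\ge\Delta/\beta$.

For the last claim, the same estimates give $\hat g(t,O,\emptyset)\ge(1-3\eta)\rho$. Suppose that the round is still waiting after insertion $t$. A batch counted by $\hat g(t,O,\emptyset)$ is either covered already, or is uncovered and has a kept RR set meeting $O$. There are fewer than $\eta\rho K+h\tau=(1-3\eta)\rho K$ such batches, a contradiction. ∎

The next lemma supplies the set $O$.

**Lemma 4.** *Suppose that a round reaches Step 2, $t\ge t_0$, and $\mathrm{OPT}_t(\kappa)\ge c$. Then some $O$ has $|O|\le h$ and $\Delta(t,O,\emptyset)\ge\rho$.*

*Proof.* Let $S^*=\{v_1,v_2,\dots\}$ be optimal, so that $f_{i,t}(S^*)\ge c$ for all $i$. Below, $\psi$ denotes its value after Step 1.

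*Bicriteria mode.* Take $O=S^*$. The resulting potential is at most $le^{-\beta c}=\frac12e^{-\beta(1-\epsilon)c}$. By (4), $\psi<(\alpha+\epsilon)c=(1-\epsilon)c$. So the resulting potential is at most $\Phi_0/2$.

*Budgeted mode.* The condition on $k$ gives
$$s\kappa\ge\epsilon^{-4},\qquad l\beta c/\epsilon\le\epsilon s\kappa.\tag{5}$$
Define
$$b_i=\max\{0,c-f_{i,t_0}(S_0)\},\qquad q_i(O)=\min\{b_i,\ f_{i,t}(S_0\cup O)-f_{i,t_0}(S_0)\}.$$
The function $q_i$ is nonnegative, monotone and submodular, and $q_i(S^*)=b_i$. Let $a_{i0}=q_i(\emptyset)$, and let $a_{ij}$ be the marginal value of $v_j$ given $v_1,\dots,v_{j-1}$. Then $\sum_{j\ge0}a_{ij}=b_i\le c$. By submodularity,
$$q_i(O)\ge a_{i0}+\sum_{v_j\in O}a_{ij}\qquad\text{for all }O\subseteq S^*.$$

Call $v_j$ *heavy* if $\beta a_{ij}>\epsilon$ for some $i$. There are at most $l\beta c/\epsilon$ heavy nodes. Let $O$ contain all heavy nodes, and each other node of $S^*$ independently with probability $s$. By (5) and Chebyshev's inequality, $\Pr[|O|>h]\le1/(\epsilon^2s\kappa)\le\epsilon^2$.

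For a node that is not heavy, $1-s(1-e^{-\beta a_{ij}})\le e^{-(1-\epsilon)s\beta a_{ij}}$. The factors $e^{-\beta a_{ij}}$ for heavy nodes and for $j=0$ satisfy the same upper bound. Hence $\mathbb E\,e^{-\beta q_i(O)}\le e^{-(1-\epsilon)s\beta b_i}$. Since $s\beta b_i\le\epsilon$,
$$\mathbb E\,\Delta(t,O,\emptyset)\ge(1-2\epsilon)s\beta\sum_iw_ib_i.$$

The identity $\beta f_{i,t_0}(S_0)=\beta\psi+\ln(1/w_i)$ gives
$$\sum_iw_if_{i,t_0}(S_0)\le\psi+\beta^{-1}\ln l\le\hat\psi+2\epsilon c.$$
Therefore $\sum_iw_ib_i\ge u$. As $\Delta\le1$, some outcome with $|O|\le h$ has $\Delta\ge(1-2\epsilon)s\beta u-\epsilon^2$. This is at least $\rho$, because $s\beta u\ge\epsilon/3$. ∎

**Lemma 5.** *No thread aborts, and the thread with guess $c$ is finished by time $t$ if $\mathrm{OPT}_t(\kappa)\ge c$. The output has size $O(k\epsilon^{-1}\log 2l)$ in bicriteria mode, and at most $(1-5\epsilon)\kappa$ in budgeted mode.*

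*Proof.* We bound the number $j$ of rounds that reach Step 2. Each has $\psi<(\alpha+\epsilon)c$ at that point.

In bicriteria mode, each completed round raises $\psi$ by at least $1/(48\beta)$. So $j\le48\beta c+1$ and $|S|\le j\kappa$. Also $|P|\le k$ and $|R_t|\le k$.

In budgeted mode, put $Y=(1-3\epsilon)c-\psi$. Initially $Y\le c$. At Step 2 we have $(1/e+26\epsilon)c<Y\le u$. A completed round raises $\psi$ by at least $(1-8\epsilon)\epsilon su$, so it multiplies $Y$ by at most $1-(1-8\epsilon)\epsilon s$. Since $\ln(1/e+z)\ge-1+z$ for $z\in[0,1]$,
$$j\le1+\frac{1-26\epsilon}{(1-8\epsilon)\epsilon s}.$$
By Lemma 3 and (5), each round adds at most $(1+8\epsilon)\epsilon s\kappa$ nodes. Thus
$$|S|\le(1-26\epsilon)(1+17\epsilon)\kappa+\epsilon\kappa\le(1-8\epsilon)\kappa.$$
The size bound follows from $|P|\le l\le\epsilon k$ and $|R_t|\le2\epsilon k$.

In both modes $j+1\le L/\epsilon^2$, so no thread aborts. If $\mathrm{OPT}_t(\kappa)\ge c$, Lemmas 3 and 4 show that the thread cannot be waiting after insertion $t$. It is therefore finished. ∎

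We now pass from the scenarios to all of $\Theta$. Define
$$\Gamma=\begin{cases}1&l\le k,\\ nl/k^2&l>k.\end{cases}$$

**Lemma 6.** *Whenever $|V_t|\ge k/2$, we have $\min_\theta\sigma_{\theta,t}(\hat S_t)\ge(\alpha-6\epsilon)\mathrm{OPT}_t(\kappa)$. The total running time is $\tilde O(\Gamma N)$.*

*Proof.* By Lemma 5, the output thread has $c\ge\mathrm{OPT}_t(\kappa)/(1+\epsilon)$. Every scenario satisfies $f_{i,t}(\hat S_t)\ge(\alpha-\epsilon)c$. For active scenarios this follows from (4), and for retired ones from Lemma 2(1) and 2(3). In both cases the bound persists by monotonicity.

Draw a fresh sample, and let $\mathcal E$ be the event that $\hat S_t$ owns one of the first $M+1$ items of its breadth-first search. If $\hat S_t$ catches the sample but $\mathcal E$ fails, then the sample is large and none of these items is marked. Lemma 2(4) gives
$$n\Pr_{\theta_i}[\mathcal E]\ge(\alpha-\epsilon)c-ne^{-L}\ge(\alpha-2\epsilon)c.$$
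Given the root, $\mathcal E$ is decided by testing at most $M$ edges. It also implies that the RR set meets $\hat S_t$. Averaging (2) over the root and using $k\le2c$, we get for every $\theta$
$$\sigma_{\theta,t}(\hat S_t)\ge n\Pr_\theta[\mathcal E]\ge(\alpha-5\epsilon)c.$$

There are $\tilde O(1)$ threads, each with $\tilde O(1)$ rounds. A round uses $\tilde O(l+k)$ batches of $\tilde O(n/k)$ samples each. A batch has work at most $W+1=\tilde O(N/k)$ if $l\le k$, and $\tilde O((n/k)(N/k))$ otherwise.

For Step 3, keep for each node the number of uncovered batches containing it, and a queue of nodes whose count has reached $\tau$. Each node–batch incidence is inserted once and removed at most once. Stopped samples are removed from a node's list when first encountered. So the time per round is $\tilde O(n)$ plus nearly linear in the number of samples and the work. ∎

It remains to handle deletions.

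**Lemma 7.** *Let $G'=(V',E')$ arise from $G=(V,E)$ by at most $b$ updates. Let $D$ consist of the updated nodes and the heads of the updated edges. For every $\theta$ and $S\subseteq V$,*
$$\sigma'_\theta\big((S\cup D)\cap V'\big)\ge\sigma_\theta(S)-b.$$
*The same holds with $G$ and $G'$ exchanged.*

*Proof.* Use the same coins in both networks for edges that were never updated. Take a live path in $G$ from $S$ to a node of $V\cap V'$, and let $v$ be its last node in $S\cup D$. The edges after $v$ have heads outside $D$, so they are present and live in $G'$. In particular $v\in V'$. Thus only reached nodes in $V\setminus V'$ can be lost, and there are at most $b$ of them. Reversing the updates gives the second claim. ∎

**Theorem 1.** *Consider any 1-Lipschitz model, with $l$ as in Lemma 1 and $\Gamma$ as above. One can maintain a seed set $S_t$ with either of the following guarantees.*

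*(a) For every $k$: $|S_t|=O(k\epsilon^{-1}\log 2l)$ and*
$$\min_{\theta\in\Theta}\sigma_{\theta,t}(S_t)\ge(1-\epsilon)\,\mathrm{OPT}_t(k).$$

*(b) For $k\ge C\,l\ln^2(2l)/\epsilon^6$, where $C$ is an absolute constant: $|S_t|\le k$, $\Gamma=1$ and*
$$\min_{\theta\in\Theta}\sigma_{\theta,t}(S_t)\ge(1-1/e-\epsilon)\,\mathrm{OPT}_t(k).$$

*In the incremental setting, the total time is $\tilde O(\Gamma N)$, which is $\tilde O(\Gamma)$ per item. For any fixed insertion sequence, the guarantee holds at all steps with probability at least $1-\delta$.*

*In the fully dynamic setting, preprocessing takes $\tilde O(\Gamma N)$ time and each update takes $\tilde O(\Gamma N/k)$ worst-case time. The guarantee holds at each step with probability at least $1-\delta$, even if updates depend on earlier outputs.*

*Proof.* The incremental claims are Lemmas 5 and 6 with $\kappa=k$.

In the fully dynamic setting, one run is spread over $\max\{1,r\}=\Omega(\epsilon k)$ updates, which gives the time bound. Each run uses fresh randomness on an already fixed network $G$, so it succeeds with probability at least $1-\delta$.

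The current network differs from $G$ by at most $b=2r\le\epsilon k$ updates. We may assume $|V_t|>k$, so $G$ has at least $k/2$ nodes. Applying Lemma 7 backwards to a current optimal set gives $\mathrm{OPT}_G(\kappa)\ge\mathrm{OPT}_t(k)-b$. Applying it forwards to $\hat S$, the output has worst-case spread at least
$$(\alpha-6\epsilon)\mathrm{OPT}_G(\kappa)-b\ \ge\ (\alpha-6\epsilon)\mathrm{OPT}_t(k)-2b\ \ge\ (\alpha-8\epsilon)\mathrm{OPT}_t(k).$$
Lemma 7 is deterministic, so adaptive updates do no harm. In budgeted mode, the output has size at most $(1-5\epsilon)(1+\epsilon)k+\epsilon k\le k$. Finally, run the algorithm with $\epsilon/200$ in place of $\epsilon$. ∎

**Remarks.** **(1)** For the linear, logistic and probit models, the condition in (b) holds once
$$k\ge N^{d/(d+2)}\operatorname{poly}(\log(N/\delta),1/\epsilon).$$
For example, the threshold for $d=2$ is about $\sqrt N$. Above it, a static instance is solved in nearly linear time. For a general 1-Lipschitz model, the threshold is about $(Nn)^{d/(2d+1)}$.

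**(2)** Without uncertainty we may take $l=1$. Then (b) gives $\tilde O(N/k)$ update time for ordinary fully dynamic IM. Budgets below $\operatorname{poly}(1/\epsilon)$ are handled within the same bound by rerunning the algorithm of Borgs et al.

## 5 Lower Bounds

We now show that the fully dynamic time in Theorem 1(b) is optimal up to subpolynomial factors, and that a large budget is necessary. Notation is local to each proof.

### 5.1 Update Time

We use $\forall\exists$-SETH (Abboud et al. 2020, Hypothesis 1), assumed for randomized algorithms. It states that there are no $a\in(0,1)$ and $\xi>0$ such that, for every clause width, one can decide $\forall y\,\exists z\,\varphi(y,z)$ in time $O(2^{(1-\xi)\nu})$. Here $\varphi$ is a CNF formula on $\nu$ variables, of which $\lceil a\nu\rceil$ are universal.

**Theorem 2.** *Assume $\forall\exists$-SETH, fix $\lambda\in[0,1)$ and $\xi\in(0,1)$, and let $k=\lceil N^\lambda\rceil$. No fully dynamic algorithm with polynomial preprocessing and amortized update time $O((N/k)^{1-\xi})$ maintains $k\operatorname{polylog}N$ seeds with spread at least $\mathrm{OPT}_t(k)/\operatorname{polylog}N$, with probability $2/3$ at each step. This holds for fixed update sequences in the logistic model with all features zero.*

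*Proof.* All edges have probability $1/2$. As in Peng (2021), we use the distributed PCP method of Abboud, Rubinstein and Williams (2017), based on the protocol of Aaronson and Wigderson (2009).

*Encoding.* For any fixed $\zeta>0$, the sparsification lemma (Impagliazzo, Paturi and Zane 2001) writes $\varphi$ as a disjunction of at most $2^{\zeta\nu}$ formulas $\varphi_i$ with $O(\nu)$ clauses each, in time $2^{\zeta\nu}\operatorname{poly}(\nu)$. Arrange the clauses of $\varphi_i$ in a $g\times g$ array, with $g=O(\sqrt\nu)$. Choose a prime $q=2^{\Theta(\nu^{1/3})}$.

For $p\in[g]$, let $y_i(p)\in\{0,1\}^g$ indicate the clauses of row $p$ that no literal of $y$ satisfies. Define $z_i(p)$ likewise. Extend both to vectors of polynomials in $p$ over $\mathbb F_q$, of degree less than $g$. The polynomial $\langle y_i(p),z_i(p)\rangle$ has degree less than $2g$. It vanishes on $[g]$ exactly when $\varphi_i(y,z)$ holds.

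*Network.* Put $U=q^{g+1}=2^{o(\nu)}$. A *block* has three layers.

- Candidates $(i,z,\pi)$, where $\pi$ is a polynomial of degree less than $2g$ vanishing on $[g]$.
- Middle nodes $(i,p,v)$, with $p\in\mathbb F_q$ and $v\in\mathbb F_q^g$.
- $U$ leaves for each $p\in\mathbb F_q$.

A candidate $(i,z,\pi)$ has an edge to $(i,p,v)$ when $\langle v,z_i(p)\rangle=\pi(p)$. To *load* $y$, connect each $(i,p,y_i(p))$ to the leaves of $p$. Loading and unloading take $2^{\zeta\nu+o(\nu)}$ updates.

A block has size at most $Z=2^{(1-a+\zeta)\nu+o(\nu)}$. Take $N=\lceil(2Z)^{1/(1-\lambda)}\rceil$, and use $k$ blocks padded with isolated nodes. Then $N/k=O(Z)$.

Call a candidate a *witness* if $\varphi_i(y,z)$ holds for the loaded $y$. If $y$ has a solution, the candidate with the true polynomial reaches each of the $qU$ leaves with probability at least $1/4$. For a candidate that is not a witness, $\pi$ agrees with the true polynomial at fewer than $2g$ points. Every candidate has at most $U$ middle neighbors. Hence
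$$\sigma(S)\le4gU|S|+qU\cdot\#\{\text{blocks in which }S\text{ contains a witness}\}.$$
If all $k$ loaded assignments have solutions, then $\mathrm{OPT}\ge kqU/4$. Since $q$ is superpolynomial in $\nu$ and $\log N=O(\nu)$, a correct output contains witnesses in $k/\operatorname{poly}(\nu)$ blocks.

*Reduction.* Keep a list of the assignments $y$ for which no witness has been found. In one *pass*, start $O(\nu)$ fresh copies of the algorithm, load the list $k$ entries at a time, and check the outputs for witnesses. The update sequence of a pass is fixed before it starts.

If the quantified formula is true, then with high probability each pass removes a $1/\operatorname{poly}(\nu)$ fraction of the list, until fewer than $k$ entries remain. Check those by exhaustive search. If $k$ or more remain after $\operatorname{poly}(\nu)$ passes, answer false. A false formula is never accepted.

Set $\zeta=\xi(1-a)/4$. Choose $a$ so close to $1$ that preprocessing and the exhaustive search take $O(2^{\nu/2})$ time. The remaining time is
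$$2^{(a+\zeta)\nu+o(\nu)}Z^{1-\xi}\le2^{(1-\xi(1-a)/2)\nu+o(\nu)}.$$
The saving does not depend on the clause width, contradicting the hypothesis. ∎

### 5.2 Budget

The following reduction adapts the covering reduction of He and Kempe (2016), using Valiant's (1984) amplification. It uses edge features that need not be concatenations of node features, as Theorem 1 permits.

**Theorem 3.** *There is an absolute constant $C$ such that, for every fixed $d\ge C$ and $B>0$, the following holds in the logistic model with $\Theta=[-B,B]^d$. It is NP-hard to approximate the static robust optimum with $k$ seeds within a factor $N^{-\Omega(1/d)}$, even when $k\ge N^{1-C/d}$.*

*Proof.* Take an instance of Vertex Cover with maximum degree three, $\mu$ edges and budget $k$. We may assume $\mu/3\le k\le\mu$. Let $r$ be the least power of two with $r^{d-1}\ge\mu$. Divide $\Theta$ into $Z=r^d$ equal cells by repeated axis-parallel halving, which gives a binary tree of boxes. Assign each cell to an edge so that every edge receives at least $r$ cells.

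*Gadgets.* We use two-terminal networks with error probability at most $r^{-d-2}$. A *wire* always conducts, up to this error. It consists of parallel two-edge paths of fair edges, that is, edges with zero features.

A *switch* for an axis-parallel halfspace conducts when $\theta$ is in the halfspace, and blocks when $\theta$ is at distance at least $B/r$ from it. To build one, take an edge whose feature vector is a signed unit vector. Its probability $p$ in these two cases is separated by a gap of $\Omega(1/r)$.

Put this edge in series with a fair edge, and the pair in parallel with a network conducting with probability $a$. The result conducts with probability $a+(1-a)p/2$. Choose $a$ so that the middle of the gap maps to $\phi=(\sqrt5-1)/2$. By binary expansion, $O(\log r)$ fair edges realize $a$ to within $r^{-2}$. Following each edge by a wire avoids parallel edges at negligible additional error.

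Two parallel chains of two copies transform the conducting probability by $y\mapsto1-(1-y^2)^2$. This map repels from $\phi$ and converges quadratically to $0$ below $\phi$ and to $1$ above it. So $O(\log r)$ iterations give a switch of size $r^{O(1)}$, with an exponent independent of $d$.

*Network.* For each box $X$ containing $2^j$ cells and each $w\in\{0,1\}^j$, create a node $(X,w)$. If $X$ has parent $X'$, join $(X,w)$ to each of $(X',w0)$ and $(X',w1)$ by a switch for $X$'s side of the hyperplane splitting $X'$. The $Z$ nodes $(\Theta,w)$ are *sinks*.

Create a *vertex node* for each vertex of the instance. Join it by wires to the nodes of the cells assigned to its edges. Let $N_0$ be the number of nodes so far. Attach $T=\lceil rN_0/Z\rceil$ leaves to each sink by fair edges. For each fixed $\theta$, all $O(Z\log Z)$ gadgets behave correctly with probability at least $1-1/r$.

*Analysis.* With correct gadgets, $(X,w)$ reaches $Z/2^j$ sinks if $\theta\in X$, and none if $\theta$ is a cell center outside $X$. Summed over all cell centers, it therefore reaches $Z$ sinks. An internal node of a gadget reaches sinks only through the gadget's end, so it obeys the same upper bound.

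A vertex cover of size $k$ thus has spread at least $ZT/4$ for every $\theta$.

Suppose there is no such cover. Take any $k$ seeds, of which $j$ are not vertex nodes. The vertex seeds leave at least $j+1$ edges uncovered, since otherwise they would extend to a cover of size $k$. With correct gadgets, they reach no sink at the centers of at least $(j+1)r$ cells. At one of these centers, the other $j$ seeds reach at most $Z/r$ sinks. Allowing for gadget errors, the spread there is at most
$$ZT/r+ZT/r+N_0+k\le4ZT/r.$$
The gap is $r/16$, while $N\le r^{d+O(1)}$ and $k=\Omega(r^{d-1})$. ∎

## 6 Conclusion

For large budgets, hyperparametric robustness costs no extra seeds and only polylogarithmic factors in time, and the resulting fully dynamic update time is conditionally optimal. For every budget, Theorem 1(a) improves the ratio, seed count and update time of RIME.

Two questions remain open. The budget threshold is $N^{1-\Theta(1/d)}$, but we have not determined the constant. We also do not know whether the factor $\Gamma=nl/k^2$ is necessary when $l>k$. Our results are theoretical, and we have not optimized the powers of $\log N$ and $1/\epsilon$.
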